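\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EX}{\mathsf{EX}}
\newcommand{\AX}{\mathsf{AX}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\EU}{\mathsf{EU}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Rep}{\mathrm{Repair}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\begin{document}

\title{Model Repair for a Fixed Specification:\\
An Exact Characterization, and No Dichotomy Unless $\PT=\NP$}
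\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attie and Saklawi showed that it is NP-complete to decide, given a Kripke structure and a CTL formula $\eta$, whether deleting states and transitions can make the structure satisfy $\eta$. We determine which problems arise when $\eta$ is fixed and only the structure varies.

A \emph{subset problem} asks whether some subset of a given set passes a fixed polynomial-time test, which may also consult a given string. The problem is \emph{skew} if the test is computed by skew circuits, as every test in nondeterministic logarithmic space is. We prove that, up to polynomial-time many-one equivalence, the repair problems of fixed CTL formulae are exactly the skew subset problems. One atomic proposition and the operators $\EX$ and $\EU$ suffice. For ATL over turn-based structures we obtain exactly all subset problems.

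NP-completeness is the special case of satisfiability. Another case is a CTL formula whose repair problem is polynomial-time Turing equivalent to integer factoring. If $\PT\neq\NP$, then fixed CTL formulae realize infinitely many degrees strictly between $\PT$ and NP-complete, and the set of formulae with a polynomial-time repair problem is $\Sigma^0_2$-complete, hence undecidable.
\end{abstract}

\section{Introduction and Motivation}

When a finite-state model violates its specification, one remedy is to remove the offending behavior. Attie and Saklawi \cite{AS07} formalized this as the \emph{model repair problem} and proved it NP-complete for CTL. Their reduction writes a 3-CNF formula into the specification. In applications, however, the specification is usually short and the model is large. It is therefore natural to fix a formula $\eta$ and study the problem $\Rep(\eta)$ whose only input is the model. One might hope that each such problem is polynomial or NP-complete, and that a tool could tell which by inspecting $\eta$.

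\textbf{Our contribution.}
We strengthen the NP-completeness theorem to an exact description of the problems $\Rep(\eta)$. Up to polynomial-time equivalence, they are the skew subset problems of Definition~\ref{def:subset} (Theorem~\ref{thm:main}). For ATL they are all subset problems (Theorem~\ref{thm:atl}). This has the following consequences.
\begin{itemize}
\item Repair is NP-complete for a single formula over a single atomic proposition, even on acyclic structures of bounded out-degree.
\item Satisfiability for any polynomial-time class of CNF formulae closed under assigning variables is equivalent to some $\Rep(\eta)$. So is integer factoring, under Turing reductions.
\item Unless $\PT=\NP$, both of the hopes above fail: there is no dichotomy, and tractability is undecidable (Theorem~\ref{thm:nodich}).
\end{itemize}
We do not obtain every problem in NP. Under a standard assumption this is impossible (Proposition~\ref{prop:limit}).

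The main difficulty is the reduction \emph{from} $\Rep(\eta)$, which must handle every input structure. CTL cannot distinguish a structure from its unwinding, so no formula forces its models to be computation grids, and a malformed input might encode an unrelated hard problem. We use deletion itself to expose malformed inputs. If two paths that ought to meet end in different states, then deleting transitions at one endpoint makes the endpoints distinguishable. Our formula accepts whenever this has happened. Such inputs become easily recognized positive instances, and every other input encodes at most one instance of the intended problem.

\textbf{Related work.}
The journal version \cite{ABS18} of \cite{AS07} extends the repair method and retains the NP-completeness theorem. Fr\"ohlich and Meier \cite{FM24} prove NP-hardness for fragments of CTL with a single temporal operator, with the formula as part of the input. Bonakdarpour and Finkbeiner \cite{BF19} study repair for fragments of HyperLTL, measured in the size of the structure. These works give the worst-case complexity of a class of formulae. We describe the complexities attained by individual formulae.

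NP-hardness for \emph{some} fixed formula is not new. Repair for $\AF p\wedge\AF q$ can express the existence of a simple path through a prescribed vertex, which is NP-complete by Fortune, Hopcroft and Wyllie \cite{FHW80}. For simple paths labeled by a fixed regular language, Bagan, Bonifati and Groz \cite{BBG20} show that every case is in NL or NP-complete. By our results, this does not extend to CTL repair unless $\PT=\NP$.

The closest results in spirit are due to Feder and Vardi \cite{FV98}, who show that certain fragments of existential second-order logic contain an equivalent of every NP problem, and to Hernich et al.\ \cite{HLPW17}, who rule out dichotomies for some ontology languages. The \emph{run fitting problem} of \cite{HLPW17} is a relative of our subset problems. Marking a state to test whether two paths meet is a technique from quantified CTL, where it is used to define grids \cite{Fre01,LM14}. That logic can quantify over markings universally, whereas repair offers one existential choice, restricted to the transitions that the input supplies. Theorem~\ref{thm:nodich} combines Theorem~\ref{thm:main} with Ladner's delayed diagonalization \cite{Lad75}.

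Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:repair} states the main results and gives the constructions for CTL and ATL. Section~\ref{sec:ext} reduces the number of propositions to one and discusses the limits of the characterization. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

A Kripke structure $M=(s_0,S,R,L)$ is finite and \emph{total}, meaning that each state has a successor. We call $M$ \emph{acyclic} if its only cycles are self-loops on states with no other successor. We use the standard semantics of CTL and $\mathrm{CTL}^*$, and write $M\models\eta$ if $\eta$ holds at $s_0$. The operators $\AX$ and $\EF$ are abbreviations built from $\EX$, $\EU$ and negation. As in \cite{AS07}, ATL \cite{AHK02} is interpreted over turn-based structures, in which each state belongs to one of a fixed set of players.

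We write $Q\le Q'$ for polynomial-time many-one reducibility, and call $Q$ and $Q'$ \emph{equivalent} if each reduces to the other. A reduction may output ``yes'' or ``no'' directly. This matters only if its target has no positive or no negative instance.

A \emph{circuit} consists of a list of inputs $y_1,\dots,y_n$ and a sequence of gates, each of the form
\[
0,\qquad 1,\qquad g\vee g',\qquad g\wedge\ell,\qquad\text{or}\qquad g\wedge g',
\]
where $g,g'$ are earlier gates and $\ell$ is some $y_i$ or $\neg y_i$. The last gate is the output. The circuit is \emph{skew} if the form $g\wedge g'$ does not occur. Bit vectors are ordered componentwise.

\begin{definition}[Subset problem]
\label{def:subset}
Let $x\mapsto C_x$ be a polynomial-time map from binary strings to circuits, where $C_x$ has $n(x)$ inputs. The associated \emph{subset problem} is: given $x$ and $z\in\{0,1\}^{n(x)}$, is there $y\le z$ with $C_x(y)=1$? The problem is \emph{skew} if every $C_x$ is skew.
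\end{definition}

Every polynomial-time property of pairs $(x,y)$, with $|y|=n(x)$ polynomially bounded and polynomial-time computable, is given by such circuits. If the property is in NL, the circuits can be made skew \cite{Ven92}: use a gate for each time and configuration, stating that the configuration is reachable at that time. Each step of the machine consults at most one bit of $y$.

\section{The Model Repair Problem for a Fixed Specification}
\label{sec:repair}

\begin{definition}[Repair, after \cite{AS07}]
A \emph{substructure} of $M$ is a total structure obtained by deleting transitions and states other than $s_0$. States unreachable from $s_0$ are tacitly discarded. A \emph{repair} of $M$ for $\eta$ is a substructure that satisfies $\eta$. The problem $\Rep(\eta)$ asks whether a given $M$ has a repair for $\eta$.
\end{definition}

\subsection{Complexity for a Fixed Specification}

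\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every CTL formula $\eta$, and indeed every $\mathrm{CTL}^*$ formula, $\Rep(\eta)$ is equivalent to a skew subset problem.
\item[(b)] Every skew subset problem is equivalent to $\Rep(\eta)$ for some CTL formula $\eta$ with one atomic proposition and no temporal operators other than $\EX$ and $\EU$. The formula can be computed from a program for $x\mapsto C_x$.
\end{enumerate}
The reduction in (b) maps $(x,z)$ to an acyclic structure of out-degree at most $7$, whose repairs are in bijection with the vectors $y\le z$ such that $C_x(y)=1$.
\end{theorem}

The hardness theorem of \cite{AS07} follows in a stronger form.

\begin{corollary}
\label{cor:npc}
There is a CTL formula $\eta$ with one atomic proposition such that $\Rep(\eta)$ is NP-complete and counting repairs is $\#\PT$-complete, even on acyclic structures of out-degree at most $7$.
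\end{corollary}

\begin{theorem}
\label{thm:nodich}
Suppose that $\PT\ne\NP$.
\begin{enumerate}
\item[(a)] For every CTL formula $\eta$ with $\Rep(\eta)\notin\PT$, there is a CTL formula $\eta'$ such that $\Rep(\eta')\notin\PT$, $\Rep(\eta')\le\Rep(\eta)$, and $\Rep(\eta)\not\le\Rep(\eta')$. Hence infinitely many pairwise inequivalent repair problems are neither in $\PT$ nor NP-complete.
\item[(b)] The set of CTL formulae whose repair problem is in $\PT$ is $\Sigma^0_2$-complete. So is the set of those whose repair problem is NP-complete.
\end{enumerate}
\end{theorem}

\subsection{Encoding Subset Problems in CTL}
\label{sec:ctl}

Fix a skew subset problem with circuits $C_x$. In this subsection we allow any finite number of atomic propositions.

\paragraph{Register machines.}
A \emph{register machine} is a deterministic Turing machine with one two-way infinite tape, in which square $i$ also carries two one-bit registers $a_i,b_i$, initially $0$. The finite control cannot see the registers. Each transition carries one of the following instructions, where $h$ is the head position and $y$ is a stream of bits.
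\[
\begin{array}{ll@{\qquad}ll}
\op{nop}: & \text{no effect} & \op{read}: & b_h:=\text{the next bit of }y\\
\op{swap}_a: & \text{exchange }a_h,a_{h+1} & \op{swap}_b: & \text{exchange }b_h,b_{h+1}\\
\op{set}: & a_h:=1 & \op{or}: & a_h:=a_h\vee a_{h+1}\\
\op{test}_1: & a_h:=a_h\wedge b_h & \op{test}_0: & a_h:=a_h\wedge\neg b_h
\end{array}
\]
Only $\op{nop}$ transitions may move the head, and the start state is not the halting state. The output is $a_h$ when the machine halts. Thus the tape input $x$ determines the whole run, except for the contents of the registers.

\begin{lemma}
\label{lem:machine}
From a program for $x\mapsto C_x$ one can construct a register machine that, on every $x$, halts in polynomial time, executes $\op{read}$ exactly $n(x)$ times, and outputs $C_x(y)$.
\end{lemma}

Fix this machine. Let $\tau_x(t,i)$ describe square $i$ after $t$ steps, ignoring the registers. After the machine halts, the last row repeats. We write row $0$ as
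\[
\cdots\ \triangleleft\ \triangleleft\ \odot\ \bar x\ \triangleright\ \triangleright\ \cdots
\]
over the alphabet $\Delta_0=\{\triangleleft,\odot,\bar0,\bar1,\triangleright\}$. Here $\triangleleft$ and $\triangleright$ are blanks, $\bar x$ is a copy of $x$, and $\odot$ is the blank square $0$ with the head in the start state. A pair in $\Delta_0^2$ is \emph{allowed} if it occurs in such a row. A finite word whose adjacent pairs are all allowed is a factor of row $0$ for the string $x$ formed by its bits. Later rows use a disjoint alphabet $\Delta_1$, consisting of tape symbols and state--symbol pairs.

A \emph{window} is a triple $\gamma=(\gamma_{-1},\gamma_0,\gamma_1)$ that either lies in $\Delta_0^3$ and has both adjacent pairs allowed, or lies in $\Delta_1^3$ and contains at most one head and no halting state. Let $\sym(\gamma)\in\Delta_1$ describe its middle square one step later. For $\gamma\in\Delta_0$, put $\sym(\gamma)=\gamma$. If $\gamma_0$ contains the head and the next instruction is $I$, we call $\gamma$ an \emph{$I$-window}.

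Each window has sets $A(\gamma),B(\gamma)\subseteq\{-1,0,1\}$, which say where the new values of the middle registers come from. Both are $\{0\}$, with these exceptions:
\begin{itemize}
\item $A(\gamma)=\{0,1\}$ for an $\op{or}$-window, and $B(\gamma)=\emptyset$ for a $\op{read}$-window;
\item if the next instruction is $\op{swap}_a$, then $A(\gamma)=\{1\}$ when the head is in $\gamma_0$, and $A(\gamma)=\{-1\}$ when it is in $\gamma_{-1}$; likewise for $\op{swap}_b$ and $B(\gamma)$.
\end{itemize}

Suppose that on input $x$ the machine halts after $N$ steps on square $f$. The \emph{cone} of $x$ is
\[
D_x=\{(t,i): 0\le t\le N,\ |i-f|\le N-t\}.
\]
The \emph{sort} of $(0,i)$ is $\tau_x(0,i)$. For $t\ge1$, the sort of $(t,i)$ is the window $\gamma$ with $\gamma_c=\tau_x(t-1,i+c)$. Put $r_j=(t,h)$ if the $j$th $\op{read}$ is step $t$ and occurs on square $h$. The head does not move in that step, so $r_j\in D_x$. The $r_j$ are exactly the positions whose sort is a $\op{read}$-window.

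Let $a(t,i),b(t,i)$ be the register values after $t$ steps. They are $0$ for $t=0$. If $(t,i)$ has window sort $\gamma$, then
\begin{align}
b(t,i)&=\begin{cases}y_j&\text{if }(t,i)=r_j,\\ \bigvee_{c\in B(\gamma)}b(t-1,i+c)&\text{otherwise,}\end{cases}\label{eq:b}\\
a(t,i)&=G_\gamma(b(t,i))\wedge\Bigl(\gamma\text{ is a $\op{set}$-window}\ \vee\bigvee_{c\in A(\gamma)}a(t-1,i+c)\Bigr),\label{eq:a}
\end{align}
where $G_\gamma(b)$ is $b$ for a $\op{test}_1$-window, $\neg b$ for a $\op{test}_0$-window, and true otherwise. By Lemma~\ref{lem:machine}, $a(N,f)=C_x(y)$.

\paragraph{Sorts.}
The \emph{cell sorts} are the windows and the elements of $\Delta_0$. The latter are called \emph{leaf sorts}. Every cell sort has the \emph{required ports} $\op{mark}$ and $\op{stop}$. A window also has the required ports $-1,0,1$, and a $\op{read}$-window has the optional port $\op{bit}$. For each port $c$ of $\gamma$ there is a sort $(\gamma,c)$. It is a \emph{wire sort} if $c\in\{-1,0,1\}$, and a \emph{sink sort} otherwise.

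We take one atomic proposition for each sort. A state \emph{has sort} $p$ if $p$ is the only one of these propositions that holds there. Inside formulae, $p$ abbreviates this condition.

\begin{definition}[$M_{x,z}$]
The structure $M_{x,z}$ has a state for each $u\in D_x$, with the sort $\gamma$ of $u$. For each required port $c$ of $\gamma$, the state $u$ has a new successor $(u,c)$ of sort $(\gamma,c)$. The same holds for $c=\op{bit}$ if $u=r_j$ and $z_j=1$. The only successor of a wire state $((t,i),c)$ is $(t-1,i+c)$, and the only successor of a sink state is itself. The initial state is $(N,f)$.
\end{definition}

We write $\fm{window}$, $\fm{leaf}$ and $\fm{sink}$ for the disjunctions of the sorts of these kinds. Similarly, $\fm{set}$ is the disjunction of the $\op{set}$-windows, and $\fm{halt}$ is that of the windows $\gamma$ for which $\sym(\gamma)$ contains the halting state. Let $\fm{open}_A$ be the disjunction of all $(\gamma,c)$ with $c\in A(\gamma)$, and define $\fm{open}_B$ likewise. For $c,d\in\{-1,0,1\}$, put
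\[
\langle c\rangle\varphi=\EX\Bigl(\bigl(\textstyle\bigvee_\gamma(\gamma,c)\bigr)\wedge\EX\varphi\Bigr),\qquad
\langle cd\rangle\varphi=\langle c\rangle\langle d\rangle\varphi,\qquad
\fm{mk}=\EX\textstyle\bigvee_\gamma(\gamma,\op{mark}).
\]
Two words over $\{-1,0,1\}$, not necessarily distinct, are \emph{parallel} if they have the same sum and the same length, and this length is $1$ or $2$.

\begin{definition}[The specification]
\label{def:eta}
Let $\eta=\fm{clash}\vee(\fm{frame}\wedge\alpha)$, with the following components.

\smallskip\noindent
Two paths that should meet do not:
\[
\fm{clash}=\EF\bigvee_{\pi,\pi'\text{ parallel}}\bigl(\langle\pi\rangle\fm{mk}\wedge\langle\pi'\rangle\neg\fm{mk}\bigr).
\]
Local consistency: $\fm{wf}$ is the conjunction of
\begin{align*}
\gamma&\Rightarrow\Bigl(\bigwedge_{c\text{ required}}\EX(\gamma,c)\Bigr)\wedge\AX\bigvee_{c\text{ a port of }\gamma}(\gamma,c)&&\text{for each cell sort }\gamma,\\
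(\gamma,c)&\Rightarrow\AX\bigvee_{\sym(\gamma')=\gamma_c}\gamma'&&\text{for each wire sort }(\gamma,c).
\end{align*}
Consistency holds until a sink is reached, and there is a leaf:
\[
\fm{frame}=\fm{halt}\wedge\neg\E[\neg\fm{sink}\U\neg\fm{wf}]\wedge\E[\neg\fm{sink}\U\fm{leaf}].
\]
Register values:
\begin{align*}
\beta&=\E\Bigl[(\fm{window}\vee\fm{open}_B)\U\bigvee_{\op{read}\text{-windows }\gamma}\bigl(\gamma\wedge\EX(\gamma,\op{bit})\bigr)\Bigr],\\
\fm{pass}&=\bigvee_{\text{windows }\gamma}\bigl(\gamma\wedge G_\gamma(\beta)\bigr),\\
\alpha&=\E[(\fm{pass}\vee\fm{open}_A)\U(\fm{pass}\wedge\fm{set})].
\end{align*}
\end{definition}

Now let $M$ be an arbitrary structure. Call it \emph{rigid} if it has no repair for $\fm{clash}$. A \emph{cell} of $M$ is a state of some cell sort $\gamma$ that has successors of sorts $(\gamma,\op{mark})$ and $(\gamma,\op{stop})$. For cells $u,v$ of sorts $\gamma,\gamma'$ and $c\in\{-1,0,1\}$, write $u\step{c}v$ if $\gamma$ is a window, $\sym(\gamma')=\gamma_c$, and there are transitions from $u$ to a state of sort $(\gamma,c)$ and from that state to $v$. We then call $v$ a \emph{$c$-child} of $u$. The notation extends to words.

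\begin{lemma}
\label{lem:rigid}
\leavevmode
\begin{enumerate}
\item[(1)] Rigidity is decidable in polynomial time.
\item[(2)] Every $M_{x,z}$ is rigid.
\item[(3)] Let $M$ be rigid, and let $u$ be a cell with $s_0\step{\rho}u$ for some possibly empty word $\rho$. If $u\step{\pi}v$ and $u\step{\pi'}v'$ with $\pi,\pi'$ parallel, then $v=v'$. In particular, $u$ has at most one $c$-child for each $c$.
\end{enumerate}
\end{lemma}

\begin{definition}[Pyramid]
A \emph{pyramid} of height $H$ in $M$ is an array of cells $p(l,j)$, for $0\le l\le H$ and $|j|\le l$, such that $p(0,0)=s_0$ satisfies $\fm{halt}$, all $p(H,j)$ have leaf sorts, and $p(l,j)\step{c}p(l+1,j+c)$ for all $l<H$ and $c\in\{-1,0,1\}$. We call $l$ the \emph{level}. The pyramid \emph{matches} $x$ if $H=N$ and, for each $(t,i)\in D_x$, the state $e(t,i)=p(N-t,i-f)$ has the sort of $(t,i)$.
\end{definition}

The entries of a pyramid need not be distinct states.

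\begin{lemma}
\label{lem:pyramid}
Let $M$ be rigid.
\begin{enumerate}
\item[(1)] $M$ has at most one pyramid, and no state occurs on two of its levels. In polynomial time one can find the pyramid or determine that there is none.
\item[(2)] If the pyramid exists, it matches a string $x$ computable in polynomial time.
\item[(3)] Every substructure that satisfies $\fm{frame}$ has a pyramid, which is also the pyramid of $M$.
\end{enumerate}
\end{lemma}

In the next two theorems, $M$ is rigid and its pyramid matches $x$. For a substructure $M'$ containing the pyramid, define $\bits(M')\in\{0,1\}^{n(x)}$ as follows. Its $j$th entry is $1$ iff $e(r_j)$, of sort $\gamma$ say, has a successor of sort $(\gamma,\op{bit})$ in $M'$. Clearly $\bits(M')\le\bits(M)$.

\begin{theorem}[Soundness]
\label{thm:sound}
If a substructure $M'$ satisfies $\fm{frame}$, then $M'\models\alpha$ iff $C_x(\bits(M'))=1$.
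\end{theorem}

\begin{theorem}[Completeness]
\label{thm:complete}
For every $y\le\bits(M)$ there is a substructure $M'$ with $M'\models\fm{frame}$ and $\bits(M')=y$.
\end{theorem}

Figure~\ref{fig:red} shows the resulting reduction.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\linewidth}
\textbf{if} $M$ is not rigid \textbf{then return} ``yes'';\\
\textbf{if} $M$ has no pyramid \textbf{then return} ``no'';\\
compute a string $x$ that the pyramid matches;\\
\textbf{return} the instance $(x,\bits(M))$
\end{minipage}}
\caption{The reduction from $\Rep(\eta)$ to the subset problem.}
\label{fig:red}
\end{figure}

\subsection{Encoding Subset Problems in ATL}
\label{sec:atl}

A second player lets us evaluate circuits that are not skew. We use players $1$ and $2$, and read the path quantifier $\E$ as $\coal{1,2}$. Add the instruction $\op{and}$, with effect $a_h:=a_h\wedge a_{h+1}$, and put $A(\gamma)=\{0,1\}$ for $\op{and}$-windows. We make two changes to Definition~\ref{def:eta}.

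\smallskip\noindent
Ownership: add to $\fm{wf}$ the conjunct $\gamma\Rightarrow\neg\coal{1}\mathsf{X}(\gamma,\op{mark})$ for each $\op{and}$-window $\gamma$, and $\gamma\Rightarrow\coal{1}\mathsf{X}(\gamma,\op{mark})$ for every other window.

\smallskip\noindent
Register values: let $\fm{idle}$ be the disjunction of the sorts $(\gamma,c)$ in which $\gamma$ is an $\op{and}$-window and $c\notin\{0,1\}$. Replace $\alpha$ by
\[
\coal{1}\bigl[(\fm{pass}\vee\fm{open}_A)\U((\fm{pass}\wedge\fm{set})\vee\fm{idle})\bigr].
\]

\begin{theorem}
\label{thm:atl}
For every ATL formula $\eta$, the problem $\Rep(\eta)$ over turn-based structures is equivalent to a subset problem. Conversely, every subset problem is equivalent to $\Rep(\eta)$ for some two-player ATL formula $\eta$.
\end{theorem}

\section{Extensions and Limits of the Encoding}
\label{sec:ext}

\subsection{A Single Atomic Proposition}

Labels can be replaced by short paths attached to the states. An input might then offer a state a choice of labels. As before, we make such inputs trivially repairable.

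\begin{proposition}
\label{prop:one}
From a CTL formula $\eta$ whose temporal operators are $\EX$ and $\EU$, one can compute such a formula $\eta'$ over one atomic proposition with $\Rep(\eta')$ equivalent to $\Rep(\eta)$. The reduction from $\Rep(\eta)$ preserves acyclicity and the number of repairs, and raises the maximum out-degree by one.
\end{proposition}

\subsection{Arbitrary Problems in NP}

One says that \emph{search reduces to decision} for $Q\in\NP$ if, for some NP verifier of $Q$, witnesses can be found in polynomial time with an oracle for $Q$.

\begin{proposition}
\label{prop:limit}
If $Q$ is equivalent to $\Rep(\eta)$ for a CTL or ATL formula $\eta$, then search reduces to decision for $Q$.
\end{proposition}

Bellare and Goldwasser \cite{BG94} show that, if deterministic and nondeterministic double-exponential time differ, then search does not reduce to decision for some problem in NP. Under that assumption, neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:atl} extends to all of NP.

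\section{Examples}
\label{sec:ex}

\subsection{Restricted Satisfiability Problems}

Attie and Saklawi solve repair by translating it into SAT. In the other direction, a very wide range of restrictions of SAT are repair problems.

\begin{corollary}
\label{cor:sat}
Let $\mathcal K$ be a polynomial-time decidable class of CNF formulae that is closed under setting a variable to false and simplifying. Then satisfiability for $\mathcal K$ is equivalent to $\Rep(\eta)$ for some CTL formula $\eta$.
\end{corollary}

\subsection{Integer Factoring}

\begin{corollary}
\label{cor:factor}
Let $F$ be a partial function on strings whose values have polynomially bounded length and whose graph is in $\PT$. Then computing $F(x)$, or reporting that it is undefined, is polynomial-time Turing equivalent to $\Rep(\eta)$ for some CTL formula $\eta$. In particular, this holds for integer factoring.
\end{corollary}

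\section{Conclusions}
\label{sec:conc}

We characterized the repair problems of fixed CTL and ATL specifications up to polynomial-time equivalence. If $\PT\ne\NP$, then NP-completeness is only the highest of infinitely many complexities that occur, and no algorithm recognizes the tractable specifications.

Our formulae mix existential and universal path quantifiers, and they use the nexttime operator. We leave open whether a dichotomy holds for the universal fragment of CTL, or for the fragment whose only temporal operator is $\EF$.

{\small
\begin{thebibliography}{99}
\bibitem{AKS04} M. Agrawal, N. Kayal, and N. Saxena. PRIMES is in P. \emph{Ann. of Math.} 160, 2004.
\bibitem{AHK02} R. Alur, T. A. Henzinger, and O. Kupferman. Alternating-time temporal logic. \emph{J. ACM} 49, 2002.
\bibitem{ABS18} P. C. Attie, K. Dak Al Bab, and M. Sakr. Model and program repair via SAT solving. \emph{ACM Trans. Embed. Comput. Syst.} 17(2), 2018.
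\bibitem{AS07} P. Attie and J. Saklawi. Model and program repair via SAT solving. arXiv:0710.3332, 2007.
\bibitem{BBG20} G. Bagan, A. Bonifati, and B. Groz. A trichotomy for regular simple path queries on graphs. \emph{J. Comput. Syst. Sci.} 108, 2020.
\bibitem{BG94} M. Bellare and S. Goldwasser. The complexity of decision versus search. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{BF19} B. Bonakdarpour and B. Finkbeiner. Program repair for hyperproperties. In \emph{ATVA}, 2019.
\bibitem{FV98} T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{FHW80} S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. \emph{Theoret. Comput. Sci.} 10, 1980.
\bibitem{Fre01} T. French. Decidability of quantified propositional branching time logics. In \emph{Australian Joint Conference on Artificial Intelligence}, 2001.
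\bibitem{FM24} N. Fr\"ohlich and A. Meier. Submodel enumeration for CTL is hard. In \emph{AAAI}, 2024. Extended version: arXiv:2312.09868.
\bibitem{HLPW17} A. Hernich, C. Lutz, F. Papacchini, and F. Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. In \emph{PODS}, 2017.
\bibitem{Imm88} N. Immerman. Nondeterministic space is closed under complementation. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{KVW00} O. Kupferman, M. Y. Vardi, and P. Wolper. An automata-theoretic approach to branching-time model checking. \emph{J. ACM} 47, 2000.
\bibitem{Lad75} R. E. Ladner. On the structure of polynomial time reducibility. \emph{J. ACM} 22, 1975.
\bibitem{LM14} F. Laroussinie and N. Markey. Quantified CTL: expressiveness and complexity. \emph{Log. Methods Comput. Sci.} 10(4), 2014.
\bibitem{Soa87} R. I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{Sze88} R. Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Inform.} 26, 1988.
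\bibitem{Ven92} H. Venkateswaran. Circuit definitions of nondeterministic complexity classes. \emph{SIAM J. Comput.} 21, 1992.
\end{thebibliography}
}

\appendix

\section{Proofs}
\label{app:proofs}

We first prove the statements about the encoding, and then derive the main results.

\subsection{Proof of Lemma~\ref{lem:machine}.}

\begin{proof}
Using $\op{nop}$ transitions, the machine computes $C_x$, with gates $g_1,\dots,g_m$. It then computes the following list of instructions, each paired with a square.

The list begins with $\op{read}$ on squares $1,\dots,n(x)$, so that $b_i=y_i$. It then treats the gates in order and leaves the value of $g_j$ in $a_j$. For $k<j$, the assignment $a_j:=a_j\vee a_k$ is performed as follows. Execute $\op{swap}_a$ on squares $k,\dots,j-1$. This puts the old $a_j$ on square $j-1$ and the old $a_k$ on square $j$. Execute $\op{or}$ on square $j-1$, and then repeat the swaps in reverse order.

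The gate $0$ needs no instruction, the gate $1$ needs $\op{set}$, and $g_k\vee g_{k'}$ needs two of the assignments just described. For $g_k\wedge\ell$, where $\ell$ is a literal of $y_i$, perform $a_j:=a_j\vee a_k$. Then move $b_i$ to square $j$ by swaps, execute the appropriate $\op{test}$ there, and undo the swaps.

The list has polynomial length. The machine executes it one entry at a time, keeping the list and its position markers on separate tracks of the tape. This bookkeeping uses $\op{nop}$ transitions and does not affect the registers. Finally the machine halts on square $m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}.}

\begin{proof}
For a state $v$, let $M^v$ result from $M$ by deleting all transitions from $v$ to states with a sort of the form $(\gamma,\op{mark})$.

(1) Suppose that a substructure $M'$ satisfies $\fm{clash}$. Fix witnessing paths, and let $v$ be the endpoint at which $\neg\fm{mk}$ holds. Every transition of $M'$ belongs to $M^v$. Hence $v$ has a successor in $M^v$, and $M^v$ is total. The witnessing paths, and the transition witnessing $\fm{mk}$, are present in $M^v$, and $\neg\fm{mk}$ holds at $v$. So $M^v\models\fm{clash}$. It therefore suffices to model check those structures $M^v$ that are total.

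(2) In $M_{x,z}$, only states $(t,i)$ have successors of wire sort. A path from $(t,i)$ witnessing $\langle\pi\rangle\varphi$ ends at $(t-|\pi|,\,i+\sum\pi)$. Parallel words thus lead to the same state, in every substructure. That state cannot satisfy both $\fm{mk}$ and $\neg\fm{mk}$.

(3) Suppose that $v\ne v'$. The structure $M^{v'}$ is total, because $v'$ has a $\op{stop}$ successor. The paths from $s_0$ to $u$, and from $u$ to $v$ and $v'$, contain no sink states, so they survive. In $M^{v'}$, the state $v$ satisfies $\fm{mk}$ and $v'$ does not. Hence $M^{v'}\models\fm{clash}$, contrary to rigidity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pyramid}.}

\begin{proof}
We use the following observation several times. For $l\ge1$, adjacent entries $p(l,j)$ and $p(l,j+1)$ have a common parent $p(l-1,k)$. Take $k=j$ if $j\ge0$, and $k=j+1$ otherwise.

(1) Children are unique by Lemma~\ref{lem:rigid}(3), and cells of leaf sort have none. So the chain of $0$-children from $p(l,j)$ ends after exactly $H-l$ steps. Consequently $M$ determines $H$, no state occurs on two levels, and $H<|S|$. The entry $p(l,j)$ must be the cell reached from $s_0$ by any chosen word of length $l$ and sum $j$. We can compute this one candidate array, if it is defined, and check the conditions in polynomial time.

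(2) Since $s_0$ has window sort, $H\ge1$. Adjacent entries on level $H$ have a common parent, so their sorts form an allowed pair. Hence the sorts on level $H$ spell a factor of row $0$ of $\tau_x$, where $x$ consists of the bits in that word. Let the factor be centered on square $f'$.

We claim that $\sym(\gamma)=\tau_x(t,f'+j)$ whenever $p(H-t,j)$ has sort $\gamma$. This holds for $t=0$. For $t\ge1$, the definition of children and the induction hypothesis give
\begin{equation}
\gamma_c=\tau_x(t-1,f'+j+c)\qquad(c=-1,0,1),\label{eq:match}
\end{equation}
and the claim follows from the definition of $\sym$.

As $s_0$ satisfies $\fm{halt}$, the symbol $\tau_x(H,f')$ contains the halting state. Thus $N\le H$ and $f=f'$. If $N<H$, then $\tau_x(H-1,f)$ would also contain the halting state. By \eqref{eq:match} this symbol is the middle of a window, which is impossible. So $N=H$, and \eqref{eq:match} shows that the pyramid matches $x$.

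(3) Let $M'\models\fm{frame}$. Call a state \emph{active} if it is reached from $s_0$ in $M'$ by a path without sink states. Active states satisfy $\fm{wf}$, and $s_0$ has window sort. By induction, every such path alternates between cell sorts and wire sorts. By $\fm{wf}$, its states of cell sort are cells of $M'$, and each after the first is a child of the previous one. By $\fm{wf}$ and totality, every active cell of window sort has an active $c$-child in $M'$ for each $c$. Cells and children in $M'$ are also cells and children in $M$, so Lemma~\ref{lem:rigid}(3) applies to them.

We build the pyramid in $M'$ level by level, starting with $p(0,0)=s_0$. Suppose that levels $0,\dots,l$ have been built. The sort of the common parent of two adjacent entries lies in $\Delta_0^3$ or in $\Delta_1^3$. So either both entries have leaf sort or neither does. Hence level $l$ consists entirely of leaf cells or entirely of window cells. In the first case we are done.

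In the second case, we show that the $c$-child of $p(l,j)$ depends only on $j+c$. It suffices to compare the $c$-child of $p(l,j)$ with the $(c-1)$-child of $p(l,j+1)$, for $c\in\{0,1\}$. These are reached from the common parent $p(l-1,k)$ by the parallel words $(j-k,\,c)$ and $(j+1-k,\,c-1)$. By Lemma~\ref{lem:rigid}(3) they are equal. We can therefore define $p(l+1,j+c)$ to be the $c$-child of $p(l,j)$.

The last conjunct of $\fm{frame}$ gives a finite chain of children from $s_0$ to a leaf cell. Since children are unique, this chain runs through the array. So the construction stops.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sound}.}

\begin{proof}
By Lemma~\ref{lem:pyramid}(3), the pyramid of $M$ is a pyramid of $M'$. Run the machine on $x$ with the stream $y=\bits(M')$. We show by induction on $t$ that
\[
M',e(t,i)\models\beta\iff b(t,i)=1,\qquad M',e(t,i)\models\alpha\iff a(t,i)=1.
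\]
A state of leaf or sink sort satisfies neither argument of the until operator in $\beta$ or $\alpha$. So both formulae are false there, which settles $t=0$.

Let $t\ge1$, and let $u=e(t,i)$ have sort $\gamma$. By $\fm{wf}$, the successors of $u$ are sink states and wire states of sorts $(\gamma,c)$, and each $c\in\{-1,0,1\}$ occurs. Let $w$ be a successor of wire sort $(\gamma,c)$. By $\fm{frame}$, every successor of $w$ in $M'$ is a $c$-child of $u$. Hence its only successor is $e(t-1,i+c)$. Unfolding the until operator at $w$ shows that $w$ satisfies $\beta$ iff $c\in B(\gamma)$ and $e(t-1,i+c)$ satisfies $\beta$. The same holds for $\alpha$ and $A(\gamma)$.

Now unfold at $u$. If $(t,i)=r_j$, then $B(\gamma)=\emptyset$, and $u$ satisfies $\beta$ iff $y_j=1$. Otherwise $u$ satisfies $\beta$ iff $e(t-1,i+c)$ does for some $c\in B(\gamma)$. By \eqref{eq:b} and the induction hypothesis, this proves the claim for $\beta$.

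It follows that $\fm{pass}$ holds at $u$ iff $G_\gamma(b(t,i))$ is true. Moreover, $u$ satisfies $\alpha$ iff it satisfies $\fm{pass}$ and either $\gamma$ is a $\op{set}$-window or $e(t-1,i+c)$ satisfies $\alpha$ for some $c\in A(\gamma)$. By \eqref{eq:a}, this proves the claim for $\alpha$.

Finally, $s_0=e(N,f)$ and $a(N,f)=C_x(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}.}

\begin{proof}
For each state $u$ that occurs in the pyramid, of sort $\gamma$ say, keep only these outgoing transitions:
\begin{itemize}
\item one to a state of sort $(\gamma,\op{mark})$, and one to a state of sort $(\gamma,\op{stop})$;
\item if $\gamma$ is a window, for each $c\in\{-1,0,1\}$, one to a state of sort $(\gamma,c)$ that has a transition to the $c$-child of $u$;
\item if $u=e(r_j)$ and $y_j=1$, one to a state of sort $(\gamma,\op{bit})$.
\end{itemize}
The last transition exists because $y\le\bits(M)$. The states $e(r_j)$ lie on different levels, so they are distinct by Lemma~\ref{lem:pyramid}(1). Hence the choices for different $j$ do not interfere.

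Each wire state chosen above keeps only its transition to the child for which it was chosen. This is unambiguous. Indeed, if one wire state is chosen for $u\step{c}v$ and for $u'\step{c}v'$, then also $u\step{c}v'$, and so $v=v'$. All other states keep all their transitions.

The resulting structure $M'$ is total, and $\bits(M')=y$. A path from $s_0$ without sink states visits only entries of the pyramid and chosen wire states. These satisfy $\fm{wf}$ by construction, and sink states satisfy it vacuously. Some such path reaches a leaf cell, and $s_0$ satisfies $\fm{halt}$. Hence $M'\models\fm{frame}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}.}

\begin{proof}
Number the valuations of the propositions of $\eta$ by $1,\dots,m$, and let $q$ be the new proposition. Put $\fm{code}_0=\EX\neg q$ and $\fm{code}_k=\EX(q\wedge\fm{code}_{k-1})$. From now on $k,k'$ range over $1,\dots,m$, and a state \emph{has code} $k$ if it satisfies $\fm{code}_k$. A state is \emph{real} if it is reached from $s_0$ by a path all of whose states satisfy $\neg q$.

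Define a translation $\varphi^*$ that commutes with the Boolean connectives. For a proposition $p$, let $p^*$ be the disjunction of the $\fm{code}_k$ for which valuation $k$ makes $p$ true. Let
\[
(\EX\varphi)^*=\EX(\neg q\wedge\varphi^*),\qquad
\E[\varphi\U\psi]^*=\E[(\neg q\wedge\varphi^*)\U(\neg q\wedge\psi^*)].
\]
Take $\eta'=\fm{two}\vee(\fm{ok}\wedge\eta^*)$, where
\begin{align*}
\fm{two}&=\E\Bigl[\neg q\U\Bigl(\neg q\wedge\bigvee_{k\ne k'}(\fm{code}_k\wedge\fm{code}_{k'})\Bigr)\Bigr],\\
\fm{ok}&=\neg q\wedge\neg\E\Bigl[\neg q\U\Bigl(\neg q\wedge\neg\bigl(\EX\neg q\wedge\bigvee_k\fm{code}_k\bigr)\Bigr)\Bigr].
\end{align*}
If a structure satisfies $\fm{ok}\wedge\neg\fm{two}$, then its real states, labeled according to their codes, form a total Kripke structure, its \emph{real part}. By induction on $\varphi$, a real state satisfies $\varphi^*$ iff it satisfies $\varphi$ in the real part.

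We first reduce $\Rep(\eta')$ to $\Rep(\eta)$. If $M\models\fm{two}$, answer ``yes''. Otherwise no substructure satisfies the existential formula $\fm{two}$. Restrict $M$ to the real states that have a code, label them by their codes, and repeatedly delete states without successors. Call the result $K$. The real part of any repair of $M$ for $\eta'$ is a repair of $K$ for $\eta$. So we answer ``no'' if $s_0\notin K$, and otherwise output $K$.

It remains to turn a repair $K'$ of $K$ into a repair of $M$. Let each state of $K'$ keep its transitions in $K'$ and its transitions to $q$-states. Let all other states keep everything. The codes of the states of $K'$ are unchanged. Hence the result satisfies $\fm{ok}$ and has real part $K'$, so it satisfies $\eta'$.

For the other reduction, let $K$ be given, and make $q$ false at all its states. To each state with valuation $k$, attach a new path of $k$ states satisfying $q$, followed by a $\neg q$-state with a self-loop. The new structure falsifies $\fm{two}$, and $\fm{ok}$ forces each retained state of $K$ to keep its attached path. So taking real parts is a bijection from its repairs for $\eta'$ to the repairs of $K$ for $\eta$. The claims about acyclicity and out-degree are immediate.
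\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.}

\begin{proof}
(a) For a structure $M$ and $y\in\{0,1\}^R$, let $M_y$ have the transitions selected by $y$. Consider the property that no state without successors is reachable in $M_y$, and that the reachable part satisfies $\eta$. The first condition is in NL, because NL is closed under complement \cite{Imm88,Sze88}. For the second, we may add self-loops to states without successors and use the fact that model checking a fixed $\mathrm{CTL}^*$ formula is in NL \cite{KVW00}. So the property is given by polynomial-time computable skew circuits $C_M$. Strings that encode no structure get the circuit $0$.

The map $M\mapsto(M,1\cdots1)$ reduces $\Rep(\eta)$ to this subset problem. Conversely, given $(M,z)$, start from $M_z$ and repeatedly delete states without successors. Answer ``no'' if $s_0$ is deleted, and otherwise output what remains. This is correct because every substructure of $M$ that uses only transitions selected by $z$ survives the deletions.

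(b) Let $\eta$ be as in Definition~\ref{def:eta}. A structure that is not rigid has a repair for $\eta$. If $M$ is rigid, its repairs are the substructures satisfying $\fm{frame}\wedge\alpha$. If $M$ has no pyramid, there are none, by Lemma~\ref{lem:pyramid}(3). If its pyramid matches $x$, then by Theorems~\ref{thm:sound} and~\ref{thm:complete} the vectors $\bits(M')$ of its repairs are exactly the $y\le\bits(M)$ with $C_x(y)=1$. Thus the reduction of Figure~\ref{fig:red} is correct. It runs in polynomial time by Lemmas~\ref{lem:rigid} and~\ref{lem:pyramid}.

In the other direction, $M_{x,z}$ is computable in polynomial time and is rigid. Its states $(t,i)$ form a pyramid matching $x$, and $\bits(M_{x,z})=z$. By the previous paragraph, $(x,z)\mapsto M_{x,z}$ is a reduction. Every repair of $M_{x,z}$ contains the pyramid and all required ports, and each port state has just one outgoing transition. So a repair is determined by its vector of bits, which gives the bijection.

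The structure $M_{x,z}$ is acyclic and has out-degree at most $6$. The construction of $\eta$ is effective and uses only $\EX$ and $\EU$. Proposition~\ref{prop:one} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:atl}.}

\begin{proof}
The first statement is proved like Theorem~\ref{thm:main}(a). ATL model checking takes polynomial time \cite{AHK02}, so we obtain circuits that need not be skew.

For the converse, Lemma~\ref{lem:machine} extends to gates $g_j=g_k\wedge g_{k'}$. Perform $a_j:=a_j\vee a_k$ and then $a_j:=a_j\wedge a_{k'}$, using $\op{and}$ in place of $\op{or}$ for the second assignment. At an $\op{and}$-window, \eqref{eq:a} becomes $a(t,i)=a(t-1,i)\wedge a(t-1,i+1)$.

Use the formula of Section~\ref{sec:atl}. Require of a pyramid that its $\op{and}$-window cells belong to player $2$ and its other window cells to player $1$. Assign owners in $M_{x,z}$ accordingly, with all remaining states given to player $1$. A cell of sort $\gamma$ has both a $\op{mark}$ and a $\op{stop}$ successor, so it satisfies $\coal{1}\mathsf{X}(\gamma,\op{mark})$ iff it belongs to player $1$. The new conjuncts of $\fm{wf}$ therefore express exactly the new requirement. Hence the proofs of Lemmas~\ref{lem:rigid} and~\ref{lem:pyramid} and of Theorem~\ref{thm:complete} still apply.

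In Theorem~\ref{thm:sound}, only the evaluation of $\alpha$ changes. It is still false at leaf cells. The relevant wire states have one successor, so their owner is immaterial. At a window cell of player $1$, no successor satisfies $\fm{idle}$, and the unfolding is as before. At an $\op{and}$-window cell, $\alpha$ holds iff it holds at all successors. It holds at those satisfying $\fm{idle}$. The others are wire states with ports $0$ and $1$, where it holds iff it holds at the corresponding child. This is the required conjunction. The proof of Theorem~\ref{thm:main}(b), without its last paragraph, now gives the equivalence.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:npc}, \ref{cor:sat} and~\ref{cor:factor}.}

\begin{proof}
A CNF formula has a skew circuit of linear size. Start with $g_0=1$, and let $g_k$ be the disjunction of $g_{k-1}\wedge\ell$ over the literals $\ell$ of the $k$th clause.

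For Corollary~\ref{cor:sat}, let $C_x$ be this circuit if $x\in\mathcal K$, and the circuit $0$ otherwise. Satisfiability for $\mathcal K$ reduces to the subset problem by $x\mapsto(x,1\cdots1)$. Conversely, given $(x,z)$, answer ``no'' if $x\notin\mathcal K$. Otherwise set to false the variables with $z_j=0$. The resulting formula lies in $\mathcal K$, and it is satisfiable iff $(x,z)$ is a positive instance. Now apply Theorem~\ref{thm:main}(b).

For Corollary~\ref{cor:npc}, let $\mathcal K$ consist of all CNF formulae. By the last sentence of Theorem~\ref{thm:main}, the reduction preserves the number of solutions and produces structures of the stated form. Membership in NP and $\#\PT$ follows from polynomial-time model checking.

For Corollary~\ref{cor:factor}, apply the parsimonious Cook--Levin reduction to the graph of $F$. This gives a polynomial-time computable CNF formula $\varphi_x$ with one satisfying assignment $y$ if $F(x)$ is defined, and none otherwise. Given $x$, each of $y$ and $F(x)$ is computable from the other in polynomial time. Let $C_x$ be the skew circuit of $\varphi_x$.

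With an oracle for $F$, we decide $(x,z)$ by computing $y$, if it exists, and testing $y\le z$. With an oracle for the subset problem, the query $(x,1\cdots1)$ tells us whether $y$ exists. If it does, then $y_j=1$ iff changing the $j$th bit of that query to $0$ makes the answer negative. So Theorem~\ref{thm:main}(b) applies. For factoring, let $F(x)$ be the sorted list of prime factors of $x$, with multiplicity. Its graph is in $\PT$ because primality is \cite{AKS04}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nodich}.}

\begin{proof}
We run Ladner's diagonalization \cite{Lad75} inside the class of skew subset problems, with an extra condition that can stall it.

Let $Q\notin\PT$ be a skew subset problem with circuits $C_x$. For $h:\mathbb N\to\mathbb N$ with $h(n)$ computable in time polynomial in $n$, let
\[
Q_h=\{(x,z)\in Q: h(|x|)\text{ is even}\}.
\]
Then $Q_h\le Q$. Also, $Q_h$ is a skew subset problem: when $h(|x|)$ is odd, replace $C_x$ by the circuit $0$ on the same inputs.

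Let $P_0,P_1,\dots$ and $F_0,F_1,\dots$ effectively enumerate the clocked polynomial-time deciders and reductions. A \emph{witness for stage $2i$} is a string on which $P_i$ fails to decide $Q_h$. A \emph{witness for stage $2i+1$} is a string on which $F_i$ fails to reduce $Q$ to $Q_h$.

Fix a program enumerating a set $W$, and a bit $r$. Put $h(0)=0$. Given $h(0),\dots,h(n)$, let $s=h(n)$. Spend $n$ steps searching for a witness for stage $s$, trying strings in order of length and deciding $Q$ by brute force. The search can consult $h$ only at arguments up to $n$, and these table lookups are not counted as steps. Put $h(n+1)=s+1$ if
\begin{enumerate}
\item[(i)] a witness is found, and
\item[(ii)] either $s\not\equiv r\pmod 2$, or $n$ steps of the enumeration yield at least $s$ distinct elements of $W$.
\end{enumerate}
Otherwise put $h(n+1)=s$. Then $h(n)$ is computable in time polynomial in $n$, by a program obtained effectively from $r$ and the program for $W$.

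Suppose that $h$ is eventually constant, with value $s$. If $s$ is even, then $Q_h$ differs from $Q$ on finitely many instances, so $Q_h\notin\PT$. If $s$ is odd, then $Q_h$ is finite, so $Q\not\le Q_h$. In both cases stage $s$ has a witness, and (i) holds for all large $n$. So (ii) fails for all large $n$, which means that $s\equiv r\pmod 2$ and $W$ is finite. Conversely, if $W$ is finite then (ii) bounds $h$. We conclude:
\begin{itemize}
\item if $W$ is infinite, every stage has a witness, so $Q_h\notin\PT$ and $Q\not\le Q_h$;
\item if $W$ is finite and $r=1$, then $Q_h$ is finite;
\item if $W$ is finite and $r=0$, then $Q_h$ is equivalent to $Q$.
\end{itemize}

For (a), choose $Q$ equivalent to $\Rep(\eta)$ by Theorem~\ref{thm:main}(a), and take $W=\mathbb N$. Theorem~\ref{thm:main}(b), applied to $Q_h$, gives $\eta'$. Iterating from the formula of Corollary~\ref{cor:npc} gives infinitely many degrees.

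For (b), take $Q$ NP-complete. By Theorem~\ref{thm:main}(b) we can compute a formula whose repair problem is equivalent to $Q_h$. For $r=1$, this problem is in $\PT$ iff $W$ is finite. For $r=0$, it is NP-complete iff $W$ is finite. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete \cite{Soa87}, so both sets of formulae are $\Sigma^0_2$-hard. They belong to $\Sigma^0_2$ because their definitions can be written as ``some $P_i$ decides $\Rep(\eta)$ correctly on all inputs'' and ``some $F_i$ reduces SAT to $\Rep(\eta)$ correctly on all inputs''.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}.}

\begin{proof}
By Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:atl}, $Q$ is equivalent to a subset problem. If the reduction from $Q$ answers ``yes'' on $w$, let the empty string be a witness for $w$. If it outputs $(x,z)$, let the witnesses be the $y\le z$ with $C_x(y)=1$. This defines an NP verifier for $Q$.

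An oracle for $Q$ decides the subset problem. Starting from a positive instance $(x,z)$, go through the bits of $z$, and set each to $0$ if the instance stays positive. Let $z'$ be the final vector. Some $y\le z'$ satisfies $C_x(y)=1$. If $y_j=0$, then bit $j$ would have been set to $0$. Hence $z'=y$, and $z'$ is a witness.
\end{proof}

\end{document}
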